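# How Fast Does Sampling Wear Out a Database? Tight Bounds for Repeated Rule Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling is meant to be called many times on one database, with each call depending on earlier answers. Its guarantee concerns the database, and such reuse can make the database a poor guide to the population behind it. We determine the size of this effect. Suppose that the database has $N$ i.i.d. records, and that each of $T$ adaptively chosen calls reads $w$ random records and passes on only a $b$-bit answer. Define the *wear* as the least expected number of records that must be changed to obtain a fresh database, independent of all the answers. We prove that the worst-case wear is, up to absolute constants,

$$\min\Big\{N,\ \ Tw,\ \ \sqrt{Tw2^b},\ \ \sqrt{Twb}+\frac{Tb}{\ln(2+Tb/w)}\Big\}.$$

The last term is new, and it extends the known protection given by sampling from short answers to long ones. For calls that choose their own sample sizes and read at most a quarter of the database, we also prove high-probability and variance-sensitive bounds. As a consequence, the unmodified AdaSelect algorithm solves $T$ successive selections among $n$ bounded rules, each with a Lipschitz utility whose maximum is at least $\gamma$, to constant relative accuracy on the population from $\tilde O((\sqrt T/\gamma^2+T/\gamma)\ln n)$ records. Exhaustive search can require $\Omega(T\ln n/\gamma^2)$.

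**Keywords:** adaptive sampling, rule selection, overfitting, data reuse, concentration bounds

## 1. Introduction

Domingo, Gavaldà and Watanabe (2002) proposed placing random sampling inside a mining algorithm. Their procedure AdaSelect reads random records until it can name a nearly best rule, and the surrounding algorithm calls it whenever it needs one. A boosting algorithm calls it in every round, and a decision tree learner might call it at every node.

Their theorems say that each call does almost as well as a search of the whole database. The user, however, usually wants rules that hold for the population from which the database was drawn. Each selection problem is built from earlier answers, and so from the database itself. A rule can then be the best on the database and useless on the population. Thus, besides the sample size of one call, there is a second size to determine: how large must the database be to support all the calls?

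Two answers are known. The first ignores sampling. If the answers occupy $B$ bits in total, the Occam argument bounds the bias of any bounded statistic built from them by $O(\sqrt{B/N})$ (Blumer et al., 1987; Dwork et al., 2015a). The second is due to Blanc (2023), whose work is the closest to ours. He showed that $T$ calls, each reading $w$ records and having $n$ possible answers, have mutual information $O(Twn/N)$ with the database. This gives bias $O(\sqrt{Twn}/N)$. It is a strong bound for yes/no answers. In rule selection, however, $n$ is the number of rules, and the gain over the Occam bound disappears once $n/\ln n$ exceeds $N/w$.

We show that sampling protects the database for long answers as well. The bias is $O((\sqrt{wB}+B)/N)$, so the dependence on $n$ is logarithmic. This follows from a statement about the entire database: after the calls, it differs from a fresh one in $O(\sqrt{wB}+B)$ records on average. Theorems 4 and 5 determine the worst case of this number, up to absolute constants, for all values of the parameters. Theorems 7 and 8 give high-probability bounds in terms of the sample sizes actually used, provided that no call reads more than $N/4$ records. The calls may compute anything. We assume that the records are i.i.d. and that a call passes on nothing but its answer.

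Much of the work on data reuse designs a special mechanism for answering queries, usually through differential privacy (Dwork et al., 2015b; Bassily et al., 2016; Fish et al., 2020; Gribelyuk et al., 2026). Like Blanc, we instead analyze sampling algorithms as they stand.

Our proofs borrow several ideas. We average the effect of removing one record, as do Feldman and Steinke (2018), and pass from stability to a coupling in the manner of Marton (1986) and Raginsky et al. (2016). Separating a few heavily exposed records from many lightly exposed ones is reminiscent of presampling (Unruh, 2007). Recursions on tail probabilities similar to ours are used in privacy auditing (Mahloujifar et al., 2024). The lower bound is a sparse form of Freedman's (1983) paradox. Related transitions between $2^b$ and $b$ occur in distributed estimation (Acharya et al., 2021).

Section 2 gives the intuition. Section 3 states the problem and proves the general theorems. Section 4 applies them to AdaSelect and boosting, and Section 5 lists other uses. Section 6 states what remains open.

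## 2. Why sampling protects a database

This section is informal. Let every record be a long string of random bits, so that there is nothing to discover. There are two ways to overfit such a database.

The first is to learn a little about many records. Each call reports the majority value, in its sample, of $b$ new attributes. Each reported value has an advantage of about $1/\sqrt w$ on the sample, and so about $\sqrt w/N$ on the database. A vote of all $B=Tb$ attributes has a spurious advantage of about $\sqrt{wB}/N$. Compared with $w=N$, sampling has multiplied the damage by $\sqrt{w/N}$.

The second is to learn a lot about a few records. Each call reports the first $2\log_2N$ bits of as many sampled records as its answer can hold. The rule "this record is on the list" then has a spurious advantage of about $B/(N\log N)$. Sampling does not prevent this.

The second example shows why an upper bound on mutual information cannot give our result. The answers really do carry $\Omega(B)$ bits about the database, from which one can only deduce a bias of $O(\sqrt{B/N})$. The actual bias is much smaller because these bits concern few records.

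Our proof splits the effect of an arbitrary call into these two kinds. The small effects on individual records form a martingale, and they add up as a square root. The large effects add up linearly, but their total is limited by the length of the answers.

## 3. The wear of a database

### 3.1. The problem

Let $D$ be a distribution on a finite set $\Omega$ of records, and let $X=(x_1,\dots,x_N)\sim D^N$ with $N\ge8$. No bound depends on the size of $\Omega$. We write $D\varphi$ and $X\varphi$ for the averages of a function $\varphi$ under $D$ and over $X$. All constants, including those in $O$ and $\Omega$ notation, are absolute.

A *sampling program* makes a bounded number of *calls*. Call $i$ is a randomized algorithm determined by the earlier answers $y_{<i}$. It draws records from $X$ one at a time, uniformly and without replacement, and sees their contents but not their positions. After $w_i\ge1$ draws it stops and returns an answer $y_i$ from a finite set. The records are then put back, and only $y_i$ is remembered. The answers so far determine $w_i$ and whether there is another call. The sequence $Y$ of all answers is the *transcript*.

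**Definition 1.** A *fresh copy* is a random database $X'\sim D^N$, defined jointly with $(X,Y)$ and independent of $Y$. The *wear* is the minimum of $\mathrm E\,d_H(X,X')$ over fresh copies, where $d_H$ counts the positions at which two databases differ.

**Database wear problem**
**Given:** Positive integers $N,T,w,b$ with $w\le N$.
**Goal:** Determine $W(N,T,w,b)$, the supremum of the wear over all $D$ and all programs with $T$ calls, each making $w$ draws and having at most $2^b$ possible answers.

*Remark 1 (Meaning of wear).* If $\varphi_Y:\Omega\to[0,1]$ is built from the transcript, then $|\mathrm E(X\varphi_Y-D\varphi_Y)|$ is at most the wear divided by $N$. The same holds for the bias of any statistic that one record can change by at most $1/N$.

*Remark 2 (Sample sizes).* A call can ignore some of its draws, so $W$ also covers calls that stop before $w$ draws. It is nondecreasing in $T$, $w$ and $b$. To benefit from early stopping in Section 3.3, a call includes $w_i$ in its answer.

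*Remark 3 (Replacement).* Sampling with replacement is a special case. At each step, draw a new record into a queue. If $k$ queued records have been used, reuse a uniformly chosen one with probability $k/N$, and otherwise use the next one. We treat $N$ here as a fixed constant of the program.

### 3.2. The worst-case wear

We first study the removal of one record. For the next two lemmas, assume that $w_i\le N/4$ always, and put $f_i=w_i/N$. Run the program on a *fixed* database $S$ of size $M$, where $N/2\le M\le N$. Let $p_S$ be the law of the transcript, and let $S\setminus j$ be $S$ without its $j$th record. Define

$$s_i=\ln\frac1{p_S(y_i\mid y_{<i})},\qquad d_{ij}=1-\frac{p_{S\setminus j}(y_i\mid y_{<i})}{p_S(y_i\mid y_{<i})},\qquad L_j=\frac{p_{S\setminus j}(Y)}{p_S(Y)}=\prod_i(1-d_{ij}).$$

Here $p_S(\cdot\mid y_{<i})$ is the law of the answer when the call specified by $y_{<i}$ is run on $S$. Write $d_i=(d_{ij})_j$. For $u\in\mathbb R^M$ let

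$$\Psi(u)=\sum_j\big(e^{2|u_j|}-1-2|u_j|\big).$$

Note that $\Psi(u)\le4\|u\|^2$ if all $|u_j|\le1/2$.

**Lemma 2.** *The following hold for every call.*

(a) $-4f_i\le d_{ij}\le1$, $\ \sum_jd_{ij}=0$, *and* $\mathrm E[d_i\mid y_{<i}]=0$.

(b) *For every $u$ determined by $y_{<i}$,* $\ \mathrm E[\exp(\langle u,d_i\rangle-4f_i\Psi(u))\mid y_{<i}]\le1$.

(c) *For every $\Lambda\ge3$, with $\tau=16\Lambda f_i$,*

$$\sum_{j:\,|d_{ij}|\le\tau}d_{ij}^2\le64\Lambda f_is_i,\qquad\sum_{j:\,|d_{ij}|>\tau}|d_{ij}|\le\frac{4s_i}{\ln\Lambda}.$$

(d) *If $w_i=w$ is fixed and there are at most $2^b$ answers, then* $\mathrm E[\|d_i\|^2\mid y_{<i}]\le16\cdot2^bw/N$.

**Proof:** Fix $y_{<i}$. For $t\le N/4$ put

$$\Delta_j(t)=1-\frac M{M-t}\,\mathbf 1\{j\text{ is not among the first }t\text{ positions drawn}\}.$$

A sequence of $t$ positions avoiding $j$ is $M/(M-t)$ times as likely on $S\setminus j$ as on $S$. Hence

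$$d_i=\mathrm E[\Delta(w_i)\mid y_{\le i}].$$

This also shows that an answer impossible on $S$ is impossible on $S\setminus j$.

Let $I$ be the position drawn at step $t+1$, and let $\xi=u_IM/(M-t-1)$. Direct calculation gives $\langle u,\Delta(t+1)-\Delta(t)\rangle=\xi-\mathrm E\xi$, where the expectation is conditional on the first $t$ steps. Thus $\Delta$ is a martingale. Its coordinates sum to zero and lie in $[-4t/N,1]$. Optional stopping gives (a).

We have $|\xi|\le2|u_I|$, and $I$ is uniform on at least $N/4$ positions. Therefore

$$\ln\mathrm Ee^{\xi-\mathrm E\xi}\le\mathrm E(e^\xi-1-\xi)\le4\Psi(u)/N.$$

So $\exp(\langle u,\Delta(t)\rangle-4t\Psi(u)/N)$ is a supermartingale. Stop it at $w_i$ and apply Jensen's inequality given $y_i$, which determines $w_i$. This proves (b).

The expectation in (b) is a sum of nonnegative terms, one for each answer, so each term is at most one. Thus, for every possible answer and *every* $u$,

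$$\langle u,d_i\rangle\le4f_i\Psi(u)+s_i.\tag{1}$$

Let $\Sigma_2$ and $\Sigma_1$ be the first and second sums in (c). Take $u_j=d_{ij}/(2\tau)$ where $|d_{ij}|\le\tau$, and $u_j=0$ elsewhere. Then (1) gives

$$\frac{\Sigma_2}{2\tau}\le\frac{4f_i\Sigma_2}{\tau^2}+s_i\le\frac{\Sigma_2}{4\tau}+s_i,$$

so $\Sigma_2\le4\tau s_i$. The remaining coordinates are positive by (a), and there are at most $\Sigma_1/\tau$ of them. Take $u_j=\frac12\ln\Lambda$ on these and $u_j=0$ elsewhere. Then $\Psi(u)\le\Lambda\Sigma_1/\tau$, and (1) gives $\frac12\Sigma_1\ln\Lambda\le\frac14\Sigma_1+s_i$. This proves (c).

For (d), summing the variances of the increments gives $\mathrm E\langle u,\Delta(w)\rangle^2\le16(w/N)\|u\|^2$. If an answer has probability $p$ and vector $d_i$, Jensen's inequality gives $p\langle u,d_i\rangle^2\le16(w/N)\|u\|^2$. Take $u$ to be that vector and sum over the answers. □

To accumulate both kinds of effect, we use a potential that is quadratic near zero and linear far from it. For $0<\kappa\le1$ let

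$$R(z)=\max_{|v|\le1}\Big(vz-\frac{\kappa v^2}2\Big)=\begin{cases}z^2/(2\kappa),&|z|\le\kappa,\\ |z|-\kappa/2,&|z|>\kappa.\end{cases}$$

Put $Z_{kj}=\sum_{i\le k}d_{ij}$ and $\Phi_k=\sum_jR(Z_{kj})$. Let $Z_j$ and $\Phi$ be their final values, and let

$$J=\sum_{i,j}\min\{d_{ij}^2/\kappa,\ |d_{ij}|\}.$$

Lemma 2(c) gives

$$J\le\sum_i\Big(\frac{64\Lambda f_i}\kappa+\frac4{\ln\Lambda}\Big)s_i.\tag{2}$$

The derivative $R'$ is bounded by one and is $(1/\kappa)$-Lipschitz. So, with $u_i=(R'(Z_{i-1,j}))_j$,

$$\Phi_k\le\sum_{i\le k}\langle u_i,d_i\rangle+2J,\qquad\|u_i\|^2\le2\Phi_{i-1}/\kappa.\tag{3}$$

**Lemma 3.** *For every possible transcript and every $v\in[-1,1]^M$,*

$$\sum_j(1+v_j)(1-L_j)\le\frac\kappa2\|v\|^2+3\Phi+16J.$$

**Proof:** We claim that

$$1-L_j\le Z_j+R(Z_j)+8\sum_id_{ij}^2.$$

If all $d_{ij}\le1/2$, this follows from $1-d\ge e^{-d-d^2}$ and $e^{-z}\ge1-z$. Otherwise the last term is at least $2$, while $Z_j+R(Z_j)\ge-1/2$ and $L_j\ge0$.

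Multiply the claim by $1+v_j\in[0,2]$ and sum over $j$. Then use $\sum_jZ_j=0$, $\ v_jZ_j\le\kappa v_j^2/2+R(Z_j)$, and $\sum_{i,j}d_{ij}^2\le J$. □

We can now prove the upper bound. Write $B=Tb$ and

$$\Gamma=\min\Big\{N,\ Tw,\ \sqrt{Tw2^b},\ \sqrt{wB}+\frac B{\ln(2+B/w)}\Big\}.$$

**Theorem 4.** $W(N,T,w,b)=O(\Gamma)$.

**Proof:** The bound $N$ is trivial. Replacing every record that was ever drawn by a new one gives the bound $Tw$.

Suppose that $w>N/4$. Marton's (1986) inequality states that any law $\mu$ can be coupled with $D^N$ at expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(\mu\|D^N)/2}$. Apply it to the law of $X$ given $Y$. Since $I(X;Y)\le B$, the wear is at most $\sqrt{NB}\le2\sqrt{wB}$. This gives both remaining bounds.

Now let $w\le N/4$ and $M=N$. Given $Y$, generate the pairs $(x_j,x_j')$ in order, each time using a maximal coupling of $D$ with the law of $x_j$ given $(Y,x_{<j})$. Then $X'$ is a fresh copy. Moreover, $\Pr\{x_j\ne x'_j\}$ is the total variation distance between the law of $(Y,x_{<j},x_j)$ and the product of the law of $(Y,x_{<j})$ with $D$.

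Let $Y^j$ be the transcript of a run on $X\setminus j$. The laws of $(Y,X)$ and $(Y^j,X)$ are at distance $\mathrm E(1-L_j)_+$, and $x_j$ is independent of $(Y^j,x_{<j})$. By the triangle inequality,

$$\Pr\{x_j\ne x_j'\}\le2\,\mathrm E(1-L_j)_+.$$

Apply Lemma 3 with $v_j=0$ if $L_j\le1$ and $v_j=-1$ otherwise. By (3) and Lemma 2(a), $\mathrm E\Phi\le2\,\mathrm EJ$. Hence

$$\text{wear}\le\kappa N+44\,\mathrm EJ.\tag{4}$$

If a value of $\kappa$ chosen below exceeds one, the trivial bound $N$ already suffices.

Lemma 2(d) gives $\mathrm EJ\le16Tw2^b/(\kappa N)$. Taking $\kappa=\sqrt{Tw2^b}/N$ gives the third bound, which also follows from Blanc (2023).

Finally, $\mathrm Es_i\le b$, since it is an entropy. Use (2) in (4) with $\kappa=\sqrt{\Lambda wB}/N$. The wear is then $O(\sqrt{\Lambda wB}+B/\ln\Lambda)$. Choose $\Lambda=3\sqrt{1+B/w}$, so that $\ln\Lambda\ge\frac12\ln(2+B/w)$. If $B\le w$, the first term is $O(\sqrt{wB})$. Otherwise it is $O(B(w/B)^{1/4})=O(B/\ln(2+B/w))$. □

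Every term of $\Gamma$ is needed, even if each call simply selects the best rule on its sample.

**Theorem 5.** $W(N,T,w,b)=\Omega(\Gamma)$. *More precisely, there are a distribution, a program of rule selections within these parameters, and a Boolean function $\varphi_Y$ with* $\mathrm E(X\varphi_Y-D\varphi_Y)=\Omega(\Gamma/N)$.

**Proof:** Let $n=2^b$. A record is a $T\times n$ array of independent bits with mean $p\le1/2$. Call $i$ returns the first column $y_i$ whose entry in row $i$ has the most ones in its sample. Let $wp+g$ be the expectation of this largest count.

*From one call to many.* The calls use different rows and independent draws. So, for each $j$, the bits $x_j[i,y_i]$ are independent over $i$. By symmetry among the positions, each has mean $p+q$, where $q=g/N$. For a new record the mean is $p$.

Let $\theta$ be the total variation distance between $\mathrm{Bin}(T,p+q)$ and $\mathrm{Bin}(T,p)$. Applying the optimal test to $\sum_ix[i,y_i]$ gives a Boolean $\varphi_Y$ with expected bias $\theta$.

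To bound $\theta$, let $t=\min\{1,(2Tp)^{-1/2},(4Tq)^{-1}\}$, and put

$$\chi=1+p(e^{\mathrm it}-1),\qquad\zeta=q(e^{\mathrm it}-1)/\chi.$$

Since $|\chi|^2\ge1-pt^2$, we have $|\chi|^T\ge1/2$. Also $qt/2\le|\zeta|\le2qt\le1/(2T)$. Comparing the two characteristic functions at $t$ gives

$$2\theta\ge|\chi|^T\,|(1+\zeta)^T-1|\ge T|\zeta|/4\ge Tqt/8.$$

Therefore

$$N\theta=\Omega\big(\min\{N,\ Tg,\ g\sqrt{T/p}\}\big).\tag{5}$$

*The gain of one call.* Let $\xi_1,\dots,\xi_n$ be the centered counts of the columns. They are independent. By Jensen's inequality, for every $a>0$,

$$g=\mathrm E\Big(\max_{k<n}\xi_k-\xi_n\Big)_+\ge\mathrm E\Big(\max_{k<n}\xi_k\Big)_+\ge\frac a4\min\{1,\ n\Pr\{\xi_1\ge a\}\}.\tag{6}$$

It remains to choose $p$.

(Case 1) $B\le16w$. Here $\Gamma=O(\min\{N,\sqrt{wB}\})$. If $B>w$, first replace $b$ by $\min\{b,w\}$ and then $T$ by $\lfloor w/b\rfloor$. This changes $B$ by a constant factor, so we may assume that $B\le w$.

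Take $p=1/2$, and split the sample into $k=\lceil b/4\rceil$ blocks of size at least $w/(2k)$. By the Paley–Zygmund inequality and symmetry, the count in a block of size $m$ exceeds its mean by at least $\sqrt m/4$ with probability at least $3/32>2^{-4}$. All blocks do so with probability at least $2^{-b-3}$. Thus (6) gives $g=\Omega(\sqrt{wb})$, and (5) gives the claim.

In the remaining cases $B>16w$. Put $\lambda=\log_2(B/w)$. The last term of $\Gamma$ is then $O(B/\lambda)$.

(Case 2) $b\ge2\lambda$. Take $p=1/(2T)$ and $r=\min\{w,\lfloor b/(2\lambda)\rfloor\}$. Then

$$Tr\ge\min\{Tw,\ B/(4\lambda)\}\ge w,$$

so $wp\le r/2$. Split the sample into $r$ blocks of size at least $w/(2r)$. In a given column, each block contains a one with probability at least

$$\frac{pw}{4r}\ge\frac w{8B}\ge2^{-2\lambda}.$$

Hence $\Pr\{\xi_1\ge r/2\}\ge2^{-b}$, and $g\ge r/8$. Now (5) gives $\Omega(\min\{N,Tw,B/\lambda\})$.

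(Case 3) $b<2\lambda$. Here $B/\lambda<2T$. Take $p=1/(wn)$. Then $\Pr\{\xi_1\ge1/2\}\ge1/(2n)$, so $g\ge1/16$. Now (5) gives $\Omega(\min\{N,T,\sqrt{Twn}\})$, which is $\Omega(\Gamma)$.

The bound on the wear follows from Remark 1. □

When $2^b\ge N$, the third term of $\Gamma$ is redundant, and the earlier arguments give only $\min\{N,Tw,\sqrt{NB}\}$. For example, take $T=w=N^{2/3}$ and $b=\log_2N$. Each record is then read about $N^{1/3}$ times. The earlier bound is $N^{5/6}\sqrt{\log N}$, while the true worst-case wear has order $N^{2/3}\log N/\log\log N$.

### 3.3. Some improvements

An adaptive sampler should be charged for the records that it actually reads, and its guarantee should hold with high confidence. We now provide both.

Throughout this subsection, every call makes at most $N/4$ draws, and there are at most $N^2$ calls. (With more calls the bounds are vacuous.) Let $b_i$ be the length in bits of $y_i$ in a prefix code, which may depend on $y_{<i}$. For $0<\delta<1$ define

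$$\ell=\ln\frac N\delta,\qquad B=\sum_ib_i,\qquad K=\ell+\sum_i\frac{w_i}N(b_i+\ell).$$

Both $B$ and $K$ can be computed from the transcript. In $K$, each answer is discounted by the fraction of the database read to produce it.

**Lemma 6.** *There is a constant $C_1\ge20$ with the following property. Fix $0<\kappa\le1$ and a database $S$ of size $M\in[N/2,N]$. With probability at least $1-e^{-5\ell}$, every $v\in[-1,1]^M$ satisfies*

$$\sum_jL_j(1+v_j)\ge M+\sum_jv_j-\frac\kappa2\|v\|^2-A,\qquad\text{where }A=C_1\Big(\frac K\kappa+B\Big).$$

**Proof:** By Kraft's inequality, each event $s_i>b_i+10\ell$ has probability at most $e^{-10\ell}$. So does the event $\sum_is_i>B+10\ell$. Outside these events, (2) with $\Lambda=3$ gives $J=O(K/\kappa+B)$.

For $m\in\{1,\dots,N^2\}$ let $\theta=\kappa/(64m)$. By Lemma 2(b),

$$\exp\Big(\theta\sum_{i\le k}\langle u_i,d_i\rangle-16\theta^2\sum_{i\le k}f_i\|u_i\|^2\Big)$$

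is a supermartingale in $k$. By Ville's inequality it stays below $e^{10\ell}$, except with probability $e^{-10\ell}$.

Assume this for all $m$, and take $m=1+\lfloor\sum_if_i\rfloor$. Then $m\ell\le K$. With $\Phi^*=\max_k\Phi_k$, (3) yields

$$\Phi^*\le\frac{32\theta m}\kappa\Phi^*+\frac{10\ell}\theta+2J\le\frac{\Phi^*}2+\frac{640K}\kappa+2J.$$

Thus $\Phi=O(K/\kappa+B)$, and Lemma 3 gives the inequality. The total failure probability is at most $(2N^2+1)e^{-10\ell}\le e^{-5\ell}$. □

We turn this into tail bounds by removing records one after another. Let $\mathrm E_M$ and $\Pr_M$ refer to a run on $S\sim D^M$. Let $Q(y,S)$ be any function, and let $v_j(y,S)$ have mean zero over $x_j\sim D$ when $y$ and the other records are fixed. Since $p_S(y)L_j=p_{S\setminus j}(y)$ does not depend on $x_j$,

$$\mathrm E_M\sum_jL_j(1+v_j)\,Q(Y,S\setminus j)=M\,\mathrm E_{M-1}Q(Y,S).\tag{7}$$

**Theorem 7.** *Under the assumptions of this subsection, there is a fresh copy $X'$ such that, with probability at least $1-\delta$,*

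$$d_H(X,X')=O\big(\sqrt{NK}+B\big).$$

**Proof:** We first bound statistics of the database, and then construct the copy.

For each transcript $y$, let $G_y:\Omega^N\to\mathbb R$ be symmetric, 1-Lipschitz for $d_H$, and of mean zero under $D^N$. We claim that, for a constant $C_3$,

$$\Pr\{G_Y(X)\ge C_3(\sqrt{NK}+B)\}\le\delta/2.\tag{8}$$

Apply Lemma 6 for all $\kappa\in\{1/N,2/N,\dots,1\}$, and use $\kappa=\lceil\sqrt{NK}\rceil/N$. Except with probability $e^{-4\ell}$, all $v\in[-1,1]^M$ satisfy

$$\sum_jL_j(1+v_j)\ge M+\sum_jv_j-a(Y),\qquad a(Y)=C_2(\sqrt{NK}+B).\tag{9}$$

If $K>N$, this inequality is trivial for $C_2\ge2$.

Extend $G_y$ to shorter databases by filling the missing positions from $D$ and taking the expectation. Then $|G_y(S)-G_y(S\setminus j)|\le1$. The differences

$$v_j=G_y(x_1,\dots,x_j)-G_y(x_1,\dots,x_{j-1})$$

lie in $[-1,1]$, sum to $G_y(S)$, and satisfy the condition for (7).

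Let $m=\lceil3\sqrt{N\ell}\rceil$. We may assume that $m\le N/2$, since otherwise (8) follows from $G_y\le N$. For $0\le k\le m$ put

$$\pi_k=\Pr\nolimits_{N-k}\{G_Y(S)\ge a(Y)+2m-k\}.$$

For $k<m$, apply (7) with $M=N-k$ and with $Q$ the indicator of the event defining $\pi_{k+1}$. On the event defining $\pi_k$, every $Q(Y,S\setminus j)$ equals one. If (9) also holds, the sum in (7) is at least $M+m$. The sum is always nonnegative, so

$$M\pi_{k+1}\ge(M+m)(\pi_k-e^{-4\ell}).$$

Iterating gives

$$\pi_0\le me^{-4\ell}+(1+m/N)^{-m}\le e^{-3\ell}+e^{-m^2/(2N)}\le\delta/2.$$

Since $m=O(\sqrt{NK})$, this proves (8).

Let $\mathrm{dist}$ be the Hamming distance minimized over reorderings. Put $r=r(y)=C_3(\sqrt{NK}+B)+\sqrt{N\ell}$, and let $\mu_y$ be the law of $X$ given $Y=y$. By Strassen's (1965) theorem, $\mu_y$ and $D^N$ have a coupling with

$$\Pr\{\mathrm{dist}>r\}=\max_{\mathcal A\subseteq\Omega^N}\big(\mu_y(\mathcal A)-D^N\{\mathrm{dist}(\cdot,\mathcal A)\le r\}\big).$$

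Let $\mathcal A_y$ attain the maximum. Call $y$ *bad* if the maximum exceeds $\delta/2$.

For bad $y$, the distance from a $D^N$ sample to $\mathcal A_y$ exceeds $r$ with probability more than $\delta/2$. By the bounded differences inequality, this distance exceeds its mean by $\sqrt{N\ell}$ with probability at most $e^{-2\ell}\le\delta/2$. Its mean is therefore at least $r-\sqrt{N\ell}$.

Let $G_y$ be this mean minus $\mathrm{dist}(\cdot,\mathcal A_y)$ for bad $y$, and zero for other $y$. Then (8) gives $\Pr\{Y\text{ is bad and }X\in\mathcal A_Y\}\le\delta/2$. So the couplings fail with total probability at most $\delta$.

Finally, reorder $X'$ to attain $\mathrm{dist}$, and apply one uniformly random permutation to both databases. This preserves $\mu_y$ and $D^N$, because both are invariant under permutations. □

Filtering produces statistics that vanish on most records. For these we need a bound that depends on the variance.

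**Theorem 8.** *Under the assumptions of this subsection, let $\varphi_Y:\Omega\to[0,1]$ be determined by the transcript, and let $\sigma^2$ be its variance under $D$. With probability at least $1-\delta$,*

$$|X\varphi_Y-D\varphi_Y|=O\Big(\sigma\sqrt{\frac KN}+\frac{K+B}N\Big).$$

**Proof:** We may assume that $20\ell\le N$. Let $g_y:\Omega\to[-1,1]$ be any family of functions with $Dg_y=0$. Write $g_j=g_y(x_j)$, $G=\sum_jg_j$ and $V=\sum_jg_j^2$. Fix $\kappa\le1/8$, take $A$ from Lemma 6, and put

$$\mathcal E(y,S)=\exp\big(\kappa(G-2\kappa V-7A)\big),\qquad Q=\frac{\mathcal E}{1+\mathcal E}.$$

Since $e^{\kappa g_j-2\kappa^2g_j^2}\le1+\kappa g_j$, we have, with $\kappa'=\kappa/(1+\mathcal E(y,S))$,

$$Q(y,S\setminus j)\ge\frac{Q(y,S)}{1+\kappa'g_j}\ge Q(y,S)(1-\kappa'g_j).$$

Define $v_j$ by $1+v_j=(1+g_j/2)(1-\kappa'g_j)$. Then $|v_j|\le|g_j|/2$. Applying (7) to the mean-zero terms $g_j/2$ gives

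$$M\,\mathrm E_{M-1}Q\ge\mathrm E_M\Big[Q\sum_jL_j(1+v_j)\Big].$$

If $G-2\kappa V<6A$, then $Q\le e^{-\kappa A}\le e^{-20\ell}$. Otherwise $G\ge0$, and on the event of Lemma 6,

$$\sum_jL_j(1+v_j)\ge M+\tfrac38G-\tfrac12\kappa V-\tfrac18\kappa V-A\ge M+A\ge M+20\ell.$$

Consequently,

$$\mathrm E_MQ\le2e^{-5\ell}+(1+20\ell/N)^{-1}\,\mathrm E_{M-1}Q.$$

Iterating $\lfloor N/2\rfloor$ times and using $Q\le1$ gives $\mathrm E_NQ\le2e^{-3\ell}$. Thus $G\ge2\kappa V+7A$ has probability at most $4e^{-3\ell}$.

Take a union bound over the multiples $\kappa$ of $1/N$ in $(0,1/8]$. One of them is within a factor two of $\min\{1/8,\sqrt{K/V}\}$. So, except with probability $\delta/3$,

$$G=O\big(\sqrt{VK}+K+B\big).\tag{10}$$

Now let $g=\varphi_Y-D\varphi_Y$, and apply (10) to $g$, to $-g$, and to $g^2-\sigma^2$. With $V=\sum_jg(x_j)^2$, the last application gives

$$V-N\sigma^2\le O\big(\sqrt{(V+N\sigma^2)K}+K+B\big).$$

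Hence $V=O(N\sigma^2+K+B)$. Substituting this in the first two applications proves the theorem. □

## 4. An application to AdaSelect: A case study

### 4.1. The problem and the algorithm

Consider an algorithm with at most $T$ rounds. In round $i$, the earlier answers determine three objects:

- a filter $\omega_i:\Omega\to[0,1]$;
- a set $H_i$ of at most $n$ rules $h:\Omega\to[0,1]$;
- a nonnegative 1-Lipschitz function $F_i$.

The utility of a rule on the population is

$$U_i(h)=F_i\big(D(\omega_ih)/D\omega_i\big).$$

The round draws records from $X$ with replacement, accepts each record $x$ with probability $\omega_i(x)$, and passes the accepted ones to AdaSelect. Its answer consists of the selected rule, the number of draws, and an estimate of the utility rounded to one of at most $N^2$ values.

Recall that AdaSelect, with parameters $\epsilon$ and $\delta'$, sets

$$\alpha_t=\sqrt{\ln(nt(t+1)/\delta')/(2t)}.$$

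It stops at the first $t$ at which some rule has sample utility at least $\alpha_t(2/\epsilon-1)$, and returns the best rule on the sample.

We use Theorems 3 and 4 of Domingo et al. (2002). Suppose that the examples are i.i.d. from a distribution on which the best utility is $U_\star>0$. Then each of the following holds with probability at least $1-\delta'$: the returned rule has utility at least $(1-\epsilon)U_\star$ on that distribution, and the algorithm stops by the first $t$ with $\alpha_t\le\epsilon U_\star/2$. We set $\delta'=\delta/(8T)$.

### 4.2. The size of the database

Fix $0<\rho,\gamma\le1$ and $0<\epsilon<1/2$. Call round $i$ *regular* if $D\omega_i\ge\rho$ and $\max_hU_i(h)\ge\gamma$. The algorithm need not know $\rho$ or $\gamma$.

**Theorem 9.** *Let $\ell_n=\ln(nN/\delta)$. There is a constant $C$ such that, if*

$$N\ge\frac{C\ell_n}\rho\Big(\frac{\sqrt T}{(\epsilon\gamma)^2}+\frac T{\epsilon\gamma}\Big),$$

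*then the following holds with probability at least $1-\delta$. Every round before the first irregular one makes $O(\ell_n/(\rho\epsilon^2\gamma^2))$ draws and returns a rule $h$ with $U_i(h)\ge(1-2\epsilon)\max_{h'}U_i(h')$.*

**Proof:** Put $\eta=\epsilon\gamma$, $t_1=\lceil C'\ell_n/\eta^2\rceil$ and $w=\lceil8t_1/\rho\rceil$. Choose $C'$ large and then $C$ larger. Then $T\le N$, $w\le N/4$ and $\alpha_{t_1}\le\eta/4$.

For the analysis, end the program before its first irregular round, and abort it if a call has not stopped after $w$ draws. This is a sampling program whose answers have $O(\ell_n)$ bits.

For each $i$, apply Theorem 8 to the program cut before round $i$. Do so for $\omega_i$ and for each $\omega_ih$, with failure probability $\delta/(2T(n+1))$. In these applications $K=O(\ell_n+Tw\ell_n/N)$ and $B=O(T\ell_n)$. The hypothesis on $N$ gives

$$K/N=O(\rho\eta^2/C),\qquad B/N=O(\rho\eta/C).$$

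Each function has variance at most $\mu=D\omega_i\ge\rho$. So, with probability at least $1-\delta/2$, all these database averages are within $\eta\mu/16$ of their population values.

Suppose that this holds for round $i$. Then $X\omega_i\ge\mu/2$, and every utility on the filtered database is within $\eta/4$ of $U_i$. In particular, the best of them is at least $\gamma/2$.

Given $X$ and the earlier answers, the accepted records are i.i.d. from the filtered database. By the Chernoff bound, $w$ draws produce $t_1$ of them except with probability $\delta'$. Hence, except with probability $3\delta'$, the call is not aborted and returns $h$ with

$$U_i(h)\ge(1-\epsilon)\big(\max U_i-\eta/4\big)-\eta/4\ge(1-2\epsilon)\max U_i.$$

The total failure probability is at most $\delta/2+3T\delta'<\delta$. When no call is aborted, the modified and original programs agree on these rounds. □

Exhaustive search, which returns the best rule on all of $X$, has no such guarantee. The next statement is a version of a familiar phenomenon (Freedman, 1983; Dwork et al., 2015b).

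**Proposition 10.** *There is a constant $c>0$ with the following property. If $n\ge2$, $\gamma\le c$ and $N\le cT\ln n/\gamma^2$, then there are $T+1$ regular rounds without filtering on which exhaustive search returns a rule of utility zero with probability at least $c$.*

**Proof:** Use Case 1 of Theorem 5 with $w=N$ and $F_i(z)=z$. Take $b\le\log_2n$, using fewer rounds if necessary, so that $B\le N$ and $B=\Omega(\min\{N,T\ln n\})$. Every rule in these rounds has utility $1/2$.

The bias of $\varphi_Y$ has mean $\Omega(\sqrt{B/N})$. Its second moment is $O(B/N)$, by the Hoeffding bound and a union bound over the $2^B$ transcripts. By the Paley–Zygmund inequality, the bias exceeds $\gamma$ with constant probability when $c$ is small.

The value $\mu=D\varphi_Y$ does not depend on $Y$. In the last round, offer $\varphi_Y$ and the constant rule $\mu+\gamma$, with $F(z)=\max\{0,z-\mu\}$. Their utilities are $0$ and $\gamma$. Exhaustive search chooses $\varphi_Y$ whenever its bias exceeds $\gamma$. □

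Thus there is a wide range of database sizes in which AdaSelect is reliable on the population and exhaustive search is not. For constant $\epsilon$ and $\rho$ and for $T\le\gamma^{-2}$, Theorem 9 matches, up to logarithmic factors, the bound that Bassily et al. (2016) obtain with a private selection mechanism.

### 4.3. Boosting by filtering

In MadaBoost (Domingo and Watanabe, 2000), the filter gives weight one to every record that the current vote misclassifies. So $D\omega_i\ge\rho$ as long as the true error of the vote is at least $\rho$. Let the utility of a stump be the positive part of its advantage over random guessing, and suppose that some stump has advantage $\gamma$ on each filtered population.

Take $\epsilon=1/4$, a constant $\rho$, and $T=O(\gamma^{-2})$. By Theorem 9, a database of order $\ell_n/\gamma^3$ records ensures that every selected stump has true advantage at least $\gamma/2$, until the error falls below $\rho$. The calls may make about $\ell_n/\gamma^4$ draws in total, so each record can be reused about $1/\gamma$ times.

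This guarantee concerns every intermediate selection. If only the final classifier matters, margin arguments need fewer records (Larsen and Ritzert, 2022).

## 5. Other applications

**Stochastic gradient boosting.** Suppose that each tree, including its leaf values, is fitted on a new random fraction $f\le1/4$ of the database, as in Friedman (2002), and is stored in $b\ge\ell$ bits. For any loss in $[0,1]$, Theorem 8 bounds the gap between training and test loss by

$$O\Big(\sigma\sqrt{\frac{fB+\ell}N}+\frac BN\Big).$$

The Occam bound has $B$ in place of $fB$. No convexity or small step size is needed.

**Decision tree induction.** Take the filter to be the indicator of a node. Theorem 9 then applies to splitting criteria of the form in Section 4.1. For other criteria, Theorem 8 still controls every entry of the contingency tables from which they are computed.

**Robust methods.** By Theorem 7, a reused database can be regarded as a fresh one in which $O(\sqrt{NK}+B)$ records have been altered. Any method that tolerates this many adversarial changes keeps its guarantee, with failure probability increased by $\delta$. This holds even if the method was chosen after seeing the transcript.

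## 6. Concluding remarks

We have determined, up to constants, how much a sequence of sampling calls can wear out an i.i.d. database. Rule selection already attains the worst case. The bounds show that sampling inside a mining algorithm, introduced to save time, can also reduce the amount of data needed for reliable answers.

Three questions remain. Theorems 7 and 8 add $\ell$ to the length of each answer in $K$, and we do not know whether a single additive $\ell$ suffices. They also exclude calls that read more than a quarter of the database. Finally, our tightness result concerns the class of all sampling programs, and we have not shown that Theorem 9 is tight for AdaSelect itself.
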